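# Quantum Binary Search With Independent Random Errors: A Speedup at Every Noise Level (and a 2/3-Power Penalty)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum search in a sorted list of $n$ elements when each comparison is correct with a known probability $1/2<p<1$, independently for every index and every oracle call. The rate of an algorithm is $\ln n$ divided by its expected number of calls, for fixed $p$, large $n$ and vanishing error. The best classical rate is the channel capacity $I(p)$, and the best noiseless quantum rate is $\pi$. We prove two results about the best noisy quantum rate:

- It exceeds $I(p)$ for every $p$. The ratio is always below $2\pi$, and is at least $4-o(1)$ as $p\to1/2$.
- It is $\pi-\Theta((1-p)^{2/3})$ as $p\to1$.

The query lower bound holds even with unlimited noiseless quantum memory.

## 1 Introduction

In noisy binary search we look for an unknown $s\in\{1,\dots,n\}$ by asking whether $i\ge s$, and each answer is correct with probability $p$. Ben-Or and Hassidim [BH07] showed that a Bayesian learner gains an optimal

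$$I(p)=\ln 2+p\ln p+(1-p)\ln(1-p)$$

nats per question. They also used the learner to speed up noiseless quantum search.

We ask how far the rate $I(p)$ can be improved when the noisy comparisons themselves are made in superposition. At each call, the oracle draws a fresh independent error for every index and answers according to the corrupted list. On classical queries this is exactly the model of [BH07]. Independence between indices matters, because one error shared by all indices would only add a global phase to a phase query.

### 1.1 Previous Results

For fixed $p$ and failure probability $0<\delta<1$, the expected classical complexity is $(1-\delta\pm o(1))\ln n/I(p)$; see [BZ74, BH07, DLU21, GX23].

Without noise, exact quantum search needs $(\ln n-1)/\pi$ queries [HNS02]. After a line of algorithms beginning with [FGGS99], Carolan and Childs [CC26] attained $(1+o(1))\ln n/\pi$. One of their algorithms moves a wave packet at speed $\pi$ in the logarithm of the distance to $s$. They show that a packet of width $w$ keeps its shape for $o(w^3)$ queries. We use their iteration and their Mellin transform description of it.

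Ben-Or and Hassidim give an $\Omega(\log n/I(p))$ quantum lower bound for a different oracle, whose errors are coherent amplitudes as in [HMW03]. Random oracle faults have been studied for unstructured search, collision finding and general query problems [RS08, Ros23, HLS24, ARS26]. We know of no earlier analysis of their effect on the leading constant of ordered search.

### 1.2 Our Results

Put $\lambda=2p-1$ and $\gamma=1-\lambda^2=4p(1-p)$. The intuition is that the errors measure the queried index with probability $\gamma$. A packet of width $w$ falls short of speed $\pi$ by about $w^{-2}$, and rebuilding it after a measurement costs about $w$ queries. The loss per query, $w^{-2}+\gamma w$, is at best of order $\gamma^{2/3}$.

Let $Q_p(n,\delta)$ be the optimal expected number of calls on the worst input, among quantum algorithms that err with probability at most $\delta$ on every input.

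**Theorem 1.1.** *There is an absolute constant $C$ such that, for fixed $1/2<p<1$ and $0<\delta<1$, as $n\to\infty$,*

$$Q_p(n,\delta)\le\frac{(1-\delta+o(1))\ln n}{\lambda^2\rho},\qquad \rho=\max\left\{\pi-C\gamma^{2/3},\ \frac{2\ln2}{1+\lambda^2},\ \frac2{(1+\lambda)^2}\right\}.$$

Our main result is that no algorithm avoids the loss.

**Theorem 1.2.** *There are absolute constants $0<c<1$ and $C'$ such that, for all $1/2<p<1$, $0<\delta<1$ and $n\ge2$,*

$$Q_p(n,\delta)\ge\frac{(1-\delta)\ln n-C'/\gamma}{\lambda^2(\pi-c\gamma^{2/3})}.$$

Let $R$ be any limit point of $(1-\delta)\ln n/Q_p(n,\delta)$. The series $I(p)=\sum_{k\ge1}\lambda^{2k}/(2k(2k-1))$ gives $\lambda^2/2\le I(p)\le\lambda^2\ln2$, so

$$1<\frac2{1+\lambda^2}\le\frac R{I(p)}<2\pi .$$

As $p\to1/2$ we have $I(p)\sim\lambda^2/2$, and the ratio is at least $4-o(1)$. For small $\varepsilon=1-p$ we get $R=\pi-\Theta(\varepsilon^{2/3})$, whereas the classical rate loses only $\Theta(\varepsilon\ln(1/\varepsilon))$. The constants $c$ and $C$ do not match, and we do not determine the exact rate at any fixed $p$.

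A direct adaptation of [HNS02] gives only $R\le\pi\lambda^2=\pi-\Theta(\varepsilon)$. The difficulty in going further is that a fault measures only the index, and the memory might preserve everything else. We show that, for an efficient query, measuring the index already forces a restart. What remains is a new ordered search problem, for the logarithm of the distance to the measured index.

Section 2 gives the algorithms and Section 3 the lower bound. The appendix reviews the transform used in both.

## 2 Quantum Algorithms

### 2.1 Problem Settings

Let $b_s(i)=1$ if $i\ge s$, and $b_s(i)=0$ otherwise. A call draws hidden independent bits $e_1,\dots,e_n$ with $\Pr(e_i=1)=1-p$ and applies

$$|i,v\rangle\mapsto|i,v\oplus b_s(i)\oplus e_i\rangle .$$

Between calls the algorithm may apply any operation independent of $s$, on any separable workspace. It decides when to stop by a measurement. For $i\notin\{1,\dots,n\}$ the value $b_s(i)$ is known, so the algorithm can supply these entries and their errors itself. In this section we therefore allow all integer indices.

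Let $P_\perp$ project onto the answer qubit being $|+\rangle$. A call does nothing on this subspace, which we call *idle*. Let $P_i$ project onto $|i,-\rangle$, and put $\sigma_i=(-1)^{b_s(i)}$.

Averaging over the errors multiplies the $(i,\perp)$ block of a density matrix by $\lambda\sigma_i$. It multiplies the $(i,j)$ block by $\lambda^2\sigma_i\sigma_j$ for $i\ne j$, and fixes the diagonal blocks. A call therefore has Kraus operators

$$K_{\rm ok}=P_\perp+\lambda\sum_i\sigma_iP_i,\qquad K_i=\sqrt\gamma\,P_i. \tag{1}$$

We call $K_i$ a *fault at $i$*.

### 2.2 Detecting the Faults

The *flagged oracle* applies (1) and also reports whether a fault occurred. Neighboring entries of a sorted list almost always give the same answer, which lets us obtain the flag almost for free. The method is a form of error filtration [GLMP05].

**Lemma 2.1.** *Fix $p$. Suppose the flagged oracle allows search with error $o(1)$ and at most $q(n)=O(\ln n)$ expected calls on every input. Then $Q_p(n,\delta)\le(1-\delta)q(n)+o(\ln n)$ for every fixed $0<\delta<1$.*

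*Proof.* Let $m=\lceil\ln^4n\rceil$. Choose $o$ uniformly in $\{0,\dots,m^2-1\}$ and form the blocks $B_a=\{o+am^2+r:0\le r<m\}$. With probability at least $1-1/m$, the function $b_s$ is constant on every block. The block values then form a search instance with at most $n$ possible solutions. Solving it leaves at most $m^2$ candidates for $s$.

To simulate a flagged call on this instance, encode $|a,-\rangle$ as $m^{-1/2}\sum_{i\in B_a}|i,-\rangle$ and call the oracle. Measure whether the state lies in the span of the encoded states and the idle subspace. If so, decode. Otherwise report a fault, measure the block label $a$, and reset the query register to $|a,-\rangle$.

The operator $K_{\rm ok}$ preserves this span and acts on it as required. A fault leaves a single index of a block, which passes the test with probability $1/m$. The simulation is thus exact, except that each fault goes unreported with probability $1/m$.

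Stop the simulation after $\lceil\ln^2n\rceil$ calls. By Markov's inequality this adds $o(1)$ to the error. A nonconstant block or an unreported fault has total probability $O(\ln^{-2}n)$, so these events add $O(1)$ to the expected cost.

Search the remaining candidates classically, using majority votes. This takes $O((\ln\ln n)^2)$ calls for error $o(1)$. Finally, give up before the first call with probability $\delta-o(1)$, chosen so that the total error is at most $\delta$. ∎

From now until the end of this section we use the flagged oracle.

### 2.3 Improving a Single Comparison

Let $|\perp\rangle$ be an idle state, and call the oracle on $(\theta|\perp\rangle+|i,-\rangle)/\sqrt{1+\theta^2}$. With probability $(\theta^2+\lambda^2)/(1+\theta^2)$ there is no fault, and the state becomes proportional to $\theta|\perp\rangle+\lambda\sigma_i|i,-\rangle$. Measuring in the basis $(|\perp\rangle\pm|i,-\rangle)/\sqrt2$ then returns $\sigma_i$ with probability

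$$p'=\frac12+\frac{\theta\lambda}{\theta^2+\lambda^2}.$$

After a fault we try again.

For $\theta=\lambda$ this is an error-free comparison, at an expected cost of $(1+\lambda^2)/(2\lambda^2)$ calls. Ordinary binary search gives the second term of $\rho$.

For $\theta=\sqrt\lambda$ a comparison costs $1/\lambda$ expected calls, and $I(p')\ge2\lambda/(1+\lambda)^2$. Classical noisy search has error $o(1)$ with $(1+o(1))\ln n/I(p')$ expected comparisons [BH07, DLU21]. This gives the third term of $\rho$.

### 2.4 Algorithm for Low Noise

**Definitions.** Let $\mathcal Ff=\hat f$ be the unitary Fourier transform, with kernel $e^{-ikx}/\sqrt{2\pi}$. Let $S_a$ be multiplication by $\operatorname{sgn}(x-a)$. Functions may take values in a Hilbert space.

The *Mellin coordinates of $f$ around $a$* are the Fourier transforms $\tilde f(\kappa,\xi)$, for $\kappa=\pm1$, of

$$u\mapsto e^{u/2}\,\frac{f(a+e^u)+\kappa f(a-e^u)}{\sqrt2}.$$

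This change of coordinates is unitary. In it, $S_a$ exchanges the two values of $\kappa$, and multiplication by $|x-a|^{i\tau}$ shifts $\xi$ by $\tau$. Put

$$\omega_\kappa(\xi)=\pi(1-\kappa\operatorname{sech}\pi\xi)\in[0,2\pi].$$

The following classical fact is derived in the appendix.

**Lemma 2.2.** *In Mellin coordinates around $0$,*

$$\widetilde{\mathcal Ff}(\kappa,-\xi)=c_\kappa\exp\Big(i\int_0^\xi\mu_\kappa\Big)\tilde f(\kappa,\xi),$$

*where $c_+=1$ and $c_-=-i$. The functions $\mu_\pm$ are real and smooth, and for an absolute constant $C_0$,*

$$\mu_{-\kappa}-\mu_\kappa=\pi-\omega_\kappa,\qquad|\mu_\kappa(\xi)-\ln(1+|\xi|)|\le C_0.$$

Let $z=s-1/2$, and use a register holding a real number $y$. A phase query at the integer nearest to $y$ applies $S_z$, up to a global sign, unless there is a fault. No part of the state is idle, so a fault has probability $\gamma$ whatever the state is. A fault leaves the distribution of $y$ unchanged.

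The iteration of [CC26] is $U_z=\mathcal F^{-1}S_0\mathcal FS_z$. Fix a smooth real function $\varphi$ of unit $L^2$ norm supported in $[1,2]$, and set

$$w=\gamma^{-1/3},\qquad h(u)=w^{-1/2}\varphi(u/w),\qquad g(y)=\frac{h(\ln|y|)}{\sqrt{2|y|}}.$$

The algorithm maintains $|z-y_0|\le W$, starting from $y_0=W=n/2$.

> 1. If $W<1/2$, output the only remaining candidate. Otherwise prepare the state $W^{-1/2}g((y-y_0)/W)$.
> 2. Apply $U_z$ until a fault is reported. Let $t$ be the number of successful applications. Measure $y$.
> 3. For $J=0,1,\dots$, while $J<\pi t$, use two error-free comparisons to test whether $|z-y|\le We^{J-\pi t}$. At the first positive answer, replace $(y_0,W)$ by $(y,We^{J-\pi t})$ and leave the loop.
> 4. Return to 1.

**Lemma 2.3.** *Let $\gamma\le1/2$. Given any past, a round makes at most $(1+O(\gamma^{2/3}))/\gamma$ expected calls, and lowers $\ln W$ by at least $(\pi-O(\gamma^{2/3}))/\gamma$ in expectation.*

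*Proof.* By translation and scaling, assume $y_0=0$ and $W=1$. First suppose the packet is centered at $z$, so that the initial state is $g(y-z)$.

By Lemma 2.2, $U_z$ multiplies the $\kappa=+1$ coordinate around $z$ by $-i\exp(i\int_0^\xi(\pi-\omega_+))$. After $t$ applications, $u=\ln|y-z|$ therefore has density $|h_t|^2$, where

$$\hat h_t(\xi)=\exp\Big(it\int_0^\xi(\pi-\omega_+)\Big)\hat h(\xi).$$

Multiplication by $u$ corresponds to $i\partial_\xi$, and $\omega_+(\xi)\le\pi^3\xi^2/2$. Hence

$$\|(u+\pi t)h_t\|\le\|uh\|+t\|\omega_+\hat h\|=O(w+t/w^2).$$

The final value of $J$ is at most $|u+\pi t|+1$, so $E[J\mid t]=O(w+t/w^2)$.

The true initial state differs from the centered one by at most $\|g'\|=O(e^{-w})$ in norm. Since always $J\le\pi t+1$, the same estimate holds for the true state. As $Et=(1-\gamma)/\gamma$, we get $EJ=O(\gamma^{-1/3})$.

The round lowers $\ln W$ by $\max(\pi t-J,0)$. It makes $t+1$ calls in step 2. It also makes at most $2(J+1)$ error-free comparisons, each of expected cost at most 2. Both claims follow. ∎

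*Proof of Theorem 1.1.* It remains to obtain the first term of $\rho$. By taking $C$ large, we may assume that $\gamma\le1/2$ and that the progress bound $\alpha=(\pi-O(\gamma^{2/3}))/\gamma$ is positive.

Let $\nu$ be the number of rounds, truncated at an arbitrary fixed integer. All rounds but the last lower $\ln W$ by at most $\ln n$ in total. The last lowers it by at most $\pi(\sum_{j\le\nu}t_j^2)^{1/2}$. Summing conditional expectations gives

$$\alpha E\nu\le\ln n+\pi\sqrt{E\nu\cdot Et^2}.$$

Thus $E\nu\le(\ln n)/\alpha+O_p(\sqrt{\ln n})$, uniformly in the truncation. Multiply by the bound on the expected cost of a round and apply Lemma 2.1. ∎

## 3 Quantum Lower Bound

We encode the input in a real variable $x$, so that a run becomes a sequence of vectors in $L^2(\mathbb R;\mathcal H)$. We will need to change this variable during the proof, so we first describe runs abstractly.

A *step* is specified by an orthogonal decomposition of $\mathcal H$ into an idle part and finitely many parts labelled by real thresholds $a$. It applies

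$$\psi_\perp\oplus\bigoplus_a\psi_a\ \longmapsto\ \psi_\perp\oplus\bigoplus_a\big(\lambda S_a\psi_a\oplus\sqrt\gamma\,\psi_a\big), \tag{2}$$

followed by an isometry that does not depend on $x$. A *process* is a sequence of steps. Steps are linear, preserve $\|\psi(x)\|$, and commute with multiplication by scalar functions of $x$.

We write $\langle A\rangle_f=\langle f,Af\rangle$. All constants in this section are absolute.

### 3.1 The Progress Measure

Let $L=\mathcal F^{-1}\ln|k|\,\mathcal F$ and $V_\tau=e^{i\tau L}$. We measure progress by $\langle L\rangle$, a continuous version of the weight $1/|x-y|$ of [HNS02].

Let $\Omega_a$ be multiplication by $\omega_\kappa(\xi)$ in Mellin coordinates around $a$. The *waste* of a step on $\psi$ is the quadratic form

$$d(\psi)=\pi\|\psi_\perp\|^2+\sum_a\langle\Omega_a\rangle_{\psi_a},\qquad 0\le d(\psi)\le2\pi\|\psi\|^2.$$

**Lemma 3.1.**

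*(a) A step preserves the domain of $L$ and changes $\langle L\rangle_\psi$ by $\lambda^2(\pi\|\psi\|^2-d(\psi))$.*

*(b) If $f$ is in the domains of $L$ and $\ln|x-a|$, then in coordinates around $a$,*

$$\Big|\langle L+\ln|x-a|\rangle_f-\sum_\kappa\int\ln(1+|\xi|)\,\|\tilde f(\kappa,\xi)\|^2d\xi\Big|\le C_0\|f\|^2.$$

Part (b) is a form of the logarithmic uncertainty principle [Bec95].

*Proof.* Lemma 2.2 gives

$$\widetilde{V_\tau f}(\kappa,\xi-\tau)=\exp\Big(i\int_{\xi-\tau}^\xi\mu_\kappa\Big)\tilde f(\kappa,\xi). \tag{3}$$

This holds around every center, because $V_\tau$ commutes with translations. Since $S_a$ exchanges the values of $\kappa$,

$$S_aV_\tau S_a=e^{i\pi\tau}V_\tau e^{-i\phi},\qquad\phi(\kappa,\xi)=\int_{\xi-\tau}^\xi\omega_\kappa . \tag{4}$$

Differentiate at $\tau=0$. As $\omega_\kappa$ is bounded, Stone's theorem shows that $S_a$ preserves the domain of $L$ and that $S_aLS_a=L+\pi-\Omega_a$. Substituting in (2) proves (a).

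By (3), $V_\tau|x-a|^{i\tau}$ is multiplication by $\exp(i\int_\xi^{\xi+\tau}\mu_\kappa)$. Differentiating shows that $(L+\ln|x-a|)f$ has coordinates $\mu_\kappa\tilde f$, which proves (b). ∎

### 3.2 The Cost of a Narrow Packet

The quantity $|\langle V_\tau\rangle|$ is close to 1 when the distribution of $L$ is narrow. We show that it decreases slowly unless the waste is large, and that it forces waste while it is close to 1.

**Lemma 3.2.** *If a step takes a unit vector $\psi$ to $\psi'$, then for $\tau>0$,*

$$|\langle V_\tau\rangle_{\psi'}|\ge|\langle V_\tau\rangle_\psi|-\lambda^2\big(2\tau d(\psi)+32\tau^3+10\gamma\tau^2\big).$$

*Proof.* Put $\zeta=\gamma+\lambda^2e^{i\pi\tau}$. By (2),

$$\langle V_\tau\rangle_{\psi'}-\zeta\langle V_\tau\rangle_\psi=\lambda^2\Big[(1-e^{i\pi\tau})\langle V_\tau\rangle_{\psi_\perp}+\sum_a\langle S_aV_\tau S_a-e^{i\pi\tau}V_\tau\rangle_{\psi_a}\Big].$$

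The first term in the bracket has modulus at most $\pi\tau\|\psi_\perp\|^2$.

Since $\omega_\kappa\ge0$ and $|\omega_\kappa''|\le\pi^3$, Taylor's formula gives $(\omega_\kappa')^2\le2\pi^3\omega_\kappa$. Thus $\sqrt{\omega_\kappa}$ is 4-Lipschitz. With $v_\kappa=\sqrt{\omega_\kappa}+4\tau$ we obtain

$$0\le\phi(\kappa,\xi)\le\tau v_\kappa(\xi)v_\kappa(\xi-\tau).$$

By (3), (4) and Cauchy–Schwarz, the term of $a$ has modulus at most

$$\sum_\kappa\int\phi\,\|\tilde\psi_a(\kappa,\xi-\tau)\|\,\|\tilde\psi_a(\kappa,\xi)\|\,d\xi\le\tau\sum_\kappa\int v_\kappa^2\|\tilde\psi_a\|^2d\xi\le2\tau\langle\Omega_a\rangle_{\psi_a}+32\tau^3\|\psi_a\|^2.$$

Finally, $1-|\zeta|\le1-|\zeta|^2=2\gamma\lambda^2(1-\cos\pi\tau)\le10\gamma\lambda^2\tau^2$. ∎

**Lemma 3.3.** *If $\|\psi\|=1$, $0<\tau\le1/4$ and $|\langle V_\tau\rangle_\psi|\ge1-1/128$, then $d(\psi)\ge2\tau^2$ for every step.*

*Proof.* For some $\zeta$ of modulus 1 we have $\|V_\tau\psi-\zeta\psi\|\le1/8$. Hence $\|V_{4\tau}\psi-\zeta^4\psi\|\le1/2$.

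Let $\Pi$ be the projection that removes $\psi_\perp$ and keeps, in each $\psi_a$, the coordinates around $a$ with $|\xi|<2\tau$. By (3), $\Pi V_{4\tau}\Pi=0$, so

$$\|\Pi\psi\|\le\|\Pi V_{4\tau}\psi\|+\tfrac12\le\|(1-\Pi)\psi\|+\tfrac12 .$$

This forces $\|(1-\Pi)\psi\|^2\ge1/10$. On the range of $1-\Pi$, the weight in the definition of $d$ is at least $\pi(1-\operatorname{sech}2\pi\tau)$. This is at least $20\tau^2$, because $1-\operatorname{sech}y\ge y^2/(2+y^2)$. ∎

For an $N$-step process started from $f$, let $\Sigma(f)$ be the sum of the wastes. It is a quadratic form with $0\le\Sigma(f)\le2\pi N\|f\|^2$.

Let $\Lambda_N$ be the infimum of $\lambda^2\Sigma(f)$ over all $N$-step processes and all unit vectors $f$ with $\hat f$ supported in $[1,4]$. Put $\ell=\lceil1/\gamma\rceil$.

**Lemma 3.4.**

*(a) If $\gamma<1/2$, then $\Lambda_\ell\ge10^{-6}\gamma^{-1/3}$.*

*(b) For every $A\ge1$ there is $t(A)$, independent of $\gamma$, such that $\Lambda_N\ge A$ whenever $\lambda^2N\ge t(A)$.*

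*Proof.* Fix a process and an admissible $f$. Write $\Delta=\lambda^2\Sigma(f)$ and $\eta=10^{-3}$. Initially $L$ takes values in $[0,\ln4]$, so $1-|\langle V_\tau\rangle_f|\le\tau^2$. By Lemma 3.2, after $j<N$ steps,

$$1-|\langle V_\tau\rangle|\le\tau^2+2\tau\Delta+\lambda^2j(32\tau^3+10\gamma\tau^2). \tag{5}$$

For (a), suppose $\Delta\le\eta^2\gamma^{-1/3}$ and take $\tau=\eta\gamma^{1/3}$. Since $j<1/\gamma$, the right side of (5) is at most $11\eta^2+34\eta^3<1/128$. Lemma 3.3 applies at every step and gives $\Delta\ge2\lambda^2\ell\tau^2>\eta^2\gamma^{-1/3}$, a contradiction.

For (b), suppose $\Delta<A$. For each $j$ with $A^2/\lambda^2\le j<N$, take $\tau=\eta/\sqrt{\lambda^2j}$. The right side of (5) is at most $2\eta+43\eta^2<1/128$. Step $j+1$ therefore contributes at least $2\eta^2/j$ to $\Delta$. Summing gives $\Delta\ge2\eta^2\ln(\lambda^2N/(2A^2))$, which exceeds $A$ when $\lambda^2N$ is large enough. ∎

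### 3.3 A Fault Restarts the Search

If a query at $a$ wastes little, the vector left by a fault at $a$ has small $\langle\Omega_a\rangle$. The next lemma shows that any continuation from such a vector must waste.

**Lemma 3.5.** *There is a constant $0<c_1\le1$ with the following property. For each $0<\gamma<1$ there is $N\ge\ell$, with $\lambda^2N=O(1/\gamma)$, such that for every $N$-step process, every $f$ and every real $a$,*

$$\Sigma(f)\ge N\Big(\frac\beta2\|f\|^2-4\langle\Omega_a\rangle_f\Big),\qquad\beta=c_1\gamma^{2/3}.$$

*Proof.* We leave $N$ arbitrary for now. A subscript $N$ on a vector denotes its image after $N$ steps.

*Bounded Fourier frequencies.* Let $h$ be a unit vector with $\hat h$ supported in $[-1,1]$. For $\nu\in[2,3]$, the vector $e^{i\nu x}h$ is admissible in the definition of $\Lambda_N$, and its image is $e^{i\nu x}h_N$. By Lemma 3.1(a),

$$\int\ln|k+\nu|\,\|\hat h_N(k)\|^2dk\le\ln4+\pi\lambda^2N-\Lambda_N.$$

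Average over $\nu$. The integrals can be exchanged, since the negative part of $\ln|k+\nu|$ has integral at most 2 in $\nu$. Also $\int_2^3\ln|k+\nu|\,d\nu\ge\ln(1+|k|)-O(1)$, uniformly in $k$. By homogeneity, for $h$ of any norm,

$$\int\ln(1+|k|)\,\|\hat h_N(k)\|^2dk\le\big(\pi\lambda^2N-\Lambda_N+O(1)\big)\|h\|^2. \tag{6}$$

*Bounded Mellin frequencies.* Translate so that $a=0$. Let $g$ be a unit vector whose coordinates around $0$ are supported in $|\xi|\le1$. We claim that, for a constant $C_1\ge0$,

$$\lambda^2\Sigma(g)\ge\Lambda_N-C_1. \tag{7}$$

As $\Sigma$ is continuous, we may assume that $\tilde g$ is smooth. Then $g$ is in the domain of $\ln|x|$, and by (3) also in the domain of $L$. Both properties pass to $g_N$. Steps do not change $\langle\ln|x|\rangle$, so Lemma 3.1 gives

$$\begin{aligned}\pi\lambda^2N-\lambda^2\Sigma(g)&=\langle L+\ln|x|\rangle_{g_N}-\langle L+\ln|x|\rangle_g\\&\le\sum_\kappa\int\ln(1+|\xi|)\,\|\tilde g_N(\kappa,\xi)\|^2d\xi+2C_0.\end{aligned}\tag{8}$$

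Define $h^\pm(u)=e^{u/2}g(\pm e^u)$. Their Fourier transforms are supported in $[-1,1]$, and their squared norms add up to 1.

Each of $h^\pm$ evolves by an $N$-step process in the variable $u$. Indeed, for a threshold $b$ with $\pm b>0$,

$$\operatorname{sgn}(\pm e^u-b)=\pm\operatorname{sgn}(u-\ln|b|).$$

For any other threshold the sign is constant in $u$. That component undergoes an isometry independent of $u$ and can be counted as idle. Constant signs are absorbed into the isometry that ends the step.

By the definition of the Mellin coordinates,

$$\sum_\kappa\|\tilde g_N(\kappa,\xi)\|^2=\|\hat h^+_N(\xi)\|^2+\|\hat h^-_N(\xi)\|^2.$$

Apply (6) to $h^+$ and $h^-$ and substitute in (8). This proves (7).

*Choosing $N$.* If $\gamma$ is at most a sufficiently small constant $\gamma_0$, take $N=\ell\le2/\gamma$. Lemma 3.4(a) gives $\Lambda_N-C_1\ge\frac12 10^{-6}\gamma^{-1/3}$.

If $\gamma>\gamma_0$, take $N=\max\{\ell,\lceil t(C_1+1)/\lambda^2\rceil\}$. Then $\lambda^2N=O(1)$, and Lemma 3.4(b) gives $\Lambda_N-C_1\ge1$.

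In both cases, for small enough $c_1$, inequality (7) yields $\Sigma(g)\ge\beta N\|g\|^2$ for every $g$ with coordinates supported in $|\xi|\le1$.

*General vectors.* Split $f=g+r$ into its coordinates with $|\xi|\le1$ and $|\xi|>1$. Since $\Sigma(g)\le2\Sigma(f)+2\Sigma(r)$,

$$\Sigma(f)\ge\frac{\beta N}2\|g\|^2-2\pi N\|r\|^2\ge N\Big(\frac\beta2\|f\|^2-7\|r\|^2\Big).$$

For $|\xi|>1$ we have $\omega_\kappa(\xi)>2$. Thus $\|r\|^2\le\langle\Omega_a\rangle_f/2$, and the lemma follows. ∎

### 3.4 Summing Over the Faults

*Proof of Theorem 1.2.* Let $s$ be uniform, and let $T$ be the number of calls, with $ET<\infty$. We may assume that $T$ is bounded: truncating at $T_0$ calls does not increase the cost, and adds an error that vanishes as $T_0\to\infty$.

Purify the algorithm. Store every measurement outcome and every Kraus label from (1) in a fresh register, which is afterwards used at most as a control. Let stopped branches make idle calls forever.

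For $s-1<x<s$, let $\psi_j(x)$ be $n^{-1/2}$ times the purified state on input $s$ just before call $j$. Set $\psi_j=0$ outside $(0,n)$. Since $\sigma_i=\operatorname{sgn}(x-i)$, these vectors evolve by a process. Both waste and $\langle L\rangle$ are additive over distinct stored records.

*Total progress.* The vector $\psi_1$ is constant on $(0,n)$. It lies in the domain of $L$, and scaling gives $\langle L\rangle_{\psi_1}=-\ln n+O(1)$.

At the end of the run, apply Lemma 3.1(b) to the part of the state with output $a$, using center $a$. On $(0,n)$ we have $\ln|x-a|\le\ln n$, and $\ln|x-a|\le0$ where the output is correct. Summing over outputs gives $\langle L\rangle\ge-\delta\ln n-C_0$.

Let $r_j=\Pr(T\ge j)$. Let $d_j$ be the waste at call $j$ of the part that has not stopped, and put $D=\sum_jd_j$. By Lemma 3.1(a),

$$(1-\delta)\ln n-O(1)\le\lambda^2(\pi\,ET-D). \tag{9}$$

*Total waste.* Take $N$ and $\beta$ from Lemma 3.5. Fix $j$, and follow the part of the state that is still running at call $j$. Its waste at call $j+i$, including branches that stop in between, is

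$$e_{j,i}=d_{j+i}+\pi(r_j-r_{j+i}).$$

For $0\le i<\ell$, let $f_i$ be its component, just before call $j+i$, with no fault in calls $j,\dots,j+i-1$. Then

$$\|f_i\|^2\ge(1-\gamma)^ir_j,\qquad d(f_i)\le e_{j,i}.$$

The component whose first fault is at call $j+i$ and index $a$ equals $\sqrt\gamma P_af_i$, up to an isometry independent of $x$. Apply Lemma 3.5 to this component, with center $a$, over the next $N$ calls. Summed over $a$, the waste is at least

$$N\gamma\sum_a\Big(\frac\beta2\|P_af_i\|^2-4\langle\Omega_a\rangle_{P_af_i}\Big)\ge N\gamma\Big(\frac\beta2\|f_i\|^2-4d(f_i)\Big).$$

The inequality holds because the idle part contributes $(\beta/2-4\pi)\|P_\perp f_i\|^2\le0$ inside the right-hand bracket.

Distinct pairs $(i,a)$ have distinct records, so their wastes add. Also $\gamma\sum_{i<\ell}(1-\gamma)^i\ge1/2$. Therefore

$$\sum_{i<\ell+N}e_{j,i}\ge\frac{N\beta}4r_j-4N\gamma\sum_{i<\ell}e_{j,i}. \tag{10}$$

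For each $i<2N$, telescoping gives $\sum_je_{j,i}\le D+2\pi N$. Sum (10) over $j\ge1$, using $\sum_jr_j=ET$, $\ell\le N$ and $\gamma\ell\le2$:

$$10N(D+2\pi N)\ge\frac{N\beta}4ET.$$

So $D\ge\beta\,ET/40-2\pi N$. Substitute this in (9) and use $\lambda^2N=O(1/\gamma)$ to obtain

$$(1-\delta)\ln n-O(1/\gamma)\le\lambda^2\Big(\pi-\frac{c_1}{40}\gamma^{2/3}\Big)ET.$$

The expected cost on the worst input is at least $ET$. ∎

## A A Review of the Mellin Transform

We derive Lemma 2.2. Mellin coordinates around $0$ expand a function in the even modes $|x|^{-1/2+i\xi}$ and the odd modes $\operatorname{sgn}(x)|x|^{-1/2+i\xi}$. Put $\zeta=1/2+i\xi$.

We use the classical formulas for the cosine and sine transforms of powers, in the form given in the proof of [CC26, Lemma 3.3]. They state that $\mathcal F$ sends the mode $(\kappa,\xi)$ to $M_\kappa(\xi)$ times the mode $(\kappa,-\xi)$, where

$$M_+=\sqrt{2/\pi}\,\Gamma(\zeta)\cos\frac{\pi\zeta}2,\qquad M_-=-i\sqrt{2/\pi}\,\Gamma(\zeta)\sin\frac{\pi\zeta}2.$$

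Both multipliers have modulus 1, since $|\Gamma(\zeta)|^2=\pi\operatorname{sech}\pi\xi$. Their values at $\xi=0$ are $1$ and $-i$. Using $\tan(\pi\zeta/2)=\operatorname{sech}\pi\xi+i\tanh\pi\xi$, the derivative of the argument of $M_\kappa$ is

$$\mu_\kappa(\xi)=\operatorname{Re}\frac{\Gamma'(\zeta)}{\Gamma(\zeta)}-\frac{\kappa\pi}2\operatorname{sech}\pi\xi .$$

Hence $\mu_{-\kappa}-\mu_\kappa=\kappa\pi\operatorname{sech}\pi\xi=\pi-\omega_\kappa$. By Stirling's formula, $\mu_\kappa(\xi)-\ln(1+|\xi|)\to0$ as $|\xi|\to\infty$. This difference is continuous, so it is bounded. ∎
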